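# AdaAct on Deep Networks: The Optimal Stochastic Rate and a Depth Threshold for Unbounded Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaAct, due to Seung, Lee and Ko, scales each update by the second moments of the layer's inputs. Its known convergence guarantee assumes global smoothness, bounded gradients, bounded activation variances and monotone effective step sizes. We prove convergence on $L$-layer networks without these four assumptions. The squared activation-normalized gradient decays as $T^{-1/(2L)}$. With bounded activations, clipping or sufficient damping, so does the squared Euclidean gradient. No stochastic first-order method has a better exponent on our class of networks. With fixed damping and unbounded activations, AdaAct has a sharp depth threshold: its worst-case Euclidean gradient norm decays polynomially for $L=2$, is $\Theta(1/\log T)$ for $L=3$, and is $\Theta(1)$ for $L\ge4$.

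## 1 Introduction

Most adaptive optimizers normalize updates by gradient statistics. AdaAct [1] uses activation statistics instead. Its convergence result, Corollary 5.2 of [1], is
$$\min_{t\le T}\mathbb E\|\nabla F(\theta_t)\|^2=O(\log T/\sqrt T).$$
Besides unbiased noise (A3), it assumes a globally Lipschitz gradient (A1), bounded stochastic gradients (A2), activation variances in a fixed interval $[c_L,c_U]$ with $c_L>0$ (A4), and eventually nonincreasing effective step sizes (A5).

These assumptions do not describe the networks for which AdaAct was designed. Once there is a hidden layer, gradients and curvature generally grow with the weights. Activations can vanish or grow, and nothing in the algorithm enforces A5. We assume only properties of the inputs, activation functions, loss and initialization, all of which can be checked before training.

Our contributions are the following.

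- We remove A1, A2, A4 and A5, and prove the rate $T^{-1/(2L)}$ in AdaAct's own metric (Theorem 5.3). The underlying local bound also recovers the guarantee of [1].
- We prove that every randomized method needs $\Omega(\tau^{-4L})$ stochastic gradients to reach gradient norm $\tau$ (Theorem 5.4). Thus the exponent $1/2$ cannot survive the removal of these assumptions, and suitably damped or clipped AdaAct is minimax optimal.
- We determine when activation bounds can be dropped in the Euclidean norm at fixed damping. Convergence uniform over the class holds exactly for $L\le3$ (Theorem 5.6).

## 2 Related Work

**Adaptive Methods.** The analysis in [1] rests on the Adam-type framework of Chen et al. [2]. Under global smoothness, monotone step sizes can be avoided by taking $\beta_2$ close to one [3] or $\beta_1$ close to one [4]. We follow the first route, including its use of a predictable preconditioner. Li et al. [5] localize Adam with stopping times, as we do, when curvature is controlled by the gradient norm. Conditions of that kind can already fail for deep linear networks [6].

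**Networks without Global Smoothness.** The closest work is that of Mu and Klabjan [7]. They bound the smoothness of an $L$-layer network by a polynomial of degree $2L-2$ in the weights, and obtain $O(T^{-1/L})$ for deterministic gradient descent. Wang [8] had introduced a related polynomial condition. Lemma 5.2 is a version of their estimates. Their convergence theorems do not cover gradient noise or activation-based preconditioning.

**Lower Bounds.** We use the chain and soft projection ideas of Carmon et al. [9], and the noisy chain and smoothed indicator of Arjevani et al. [10]. Forcing an algorithm to travel far before it solves a hard problem is an idea of Fazla et al. [11], who obtain $\Omega(\tau^{-6})$ under quadratically growing variance. As we recall, a 2026 preprint of J. Jin extends the $\Omega(\tau^{-4})$ bound of [10] to bounded noise. We claim no novelty for that bound, and prove the version we need in Lemma C.1.

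## 3 Preliminaries

The goal is to find an approximately stationary point of $F(\theta)=\mathbb E f(\theta;x,y)$ over $\theta\in\mathbb R^d$, using independent examples $(x,y)$. Empirical risks sampled with replacement are included.

### 3.1 Notations

A network with $L$ layers computes
$$a^{(0)}=x,\qquad z^{(\ell)}=\Theta^{(\ell)}\tilde a^{(\ell-1)},\qquad a^{(\ell)}=\phi_\ell(z^{(\ell)}).$$
Here $\tilde a=(a,1)$ if the layer has a bias, and $\tilde a=a$ otherwise. The vector $\theta$ collects the entries of all $\Theta^{(\ell)}$. We write
$$f(\theta;x,y)=J(Z;x,y),\qquad Z=(z^{(1)},\dots,z^{(L)}),$$
which allows auxiliary losses on hidden layers as well as output losses. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_P^2=v^\top Pv$.

### 3.2 Problem Class

For $G\ge1$, the class $\mathcal P(L,G)$ consists of the problems satisfying the following conditions.

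**N1.** Inputs satisfy $\|x\|\le G$. Each $\phi_\ell$ acts entrywise and is $C^2$, with $|\phi_\ell'|,|\phi_\ell''|\le G$ and $\|\phi_\ell(\mathbf 0)\|\le G$.

**N2.** Each $J(\cdot;x,y)$ is $C^1$ and $G$-Lipschitz. The conditional mean $\bar J(\cdot;x)=\mathbb E[J(\cdot;x,y)\mid x]$ has a $G$-Lipschitz gradient.

**N3.** At initialization, $\|\Theta_1^{(\ell)}\|\le G$ for all $\ell$, and $\Delta:=F(\theta_1)-\inf F\le G$.

Every network with tanh, sigmoid, softplus, GELU or linear activations, bounded inputs and cross-entropy loss belongs to some $\mathcal P(L,G)$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $L$, $G$ and the momentum parameter $\beta_1$.

## 4 Algorithm

As in the analysis of [1], weight decay is zero.

> **Algorithm 1: AdaAct [1].** Set $M_0=V_0=0$. At iteration $t$, draw a minibatch $\mathcal B_t$ and compute its average gradient $g_t$ at $\theta_t$. For each layer $\ell$, with inputs $\tilde a_i$:
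>
> 1. $A_t=|\mathcal B_t|^{-1}\sum_{i\in\mathcal B_t}\operatorname{diag}(\tilde a_i\tilde a_i^\top)$.
> 2. $V_t=\beta_2V_{t-1}+(1-\beta_2)A_t$ and $\widehat V_t=V_t/(1-\beta_2^t)$.
> 3. $M_t=\beta_1M_{t-1}+(1-\beta_1)g_t^{(\ell)}$ and $\widehat M_t=M_t/(1-\beta_1^t)$.
> 4. $\Theta^{(\ell)}_{t+1}=\Theta^{(\ell)}_t-\eta_t\widehat M_t(\widehat V_t^{1/2}+\epsilon I)^{-1}$.

We call $\epsilon>0$ the damping. Let $m_t\in\mathbb R^d$ collect the matrices $M_t$, and let $\hat v_t\in\mathbb R^d$ assign to each weight the entry of $\widehat V_t$ for its input neuron. Then
$$\theta_{t+1}=\theta_t-P_tm_t,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad m_0=0,\tag{1}$$
where
$$P_t=\frac{\eta_t}{\epsilon(1-\beta_1^t)}Q_t,\qquad Q_t=\operatorname{diag}\big(1+\sqrt{\hat v_t}/\epsilon\big)^{-1}.$$
We call $\|\nabla F(\theta_t)\|_{Q_t}$ the *activation-normalized* gradient norm.

## 5 Analysis of AdaAct

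### 5.1 Convergence Analysis

We start with a local counterpart of the Adam-type theorem used in [1]. Its hypotheses concern only a ball, and staying in that ball is part of its conclusion.

**Theorem 5.1.** *Consider an adapted iteration (1) with diagonal $0\prec P_t\preceq\alpha_tI$, where $\alpha_t$ is deterministic and nonincreasing. Put $P_0=0$. Let $\mathbb B$ be the closed ball of radius $R\in(0,\infty]$ about $\theta_1$, and let $\nabla F$ be $\Lambda$-Lipschitz on $\mathbb B$. Suppose that for $n\le T$, whenever $\theta_1,\dots,\theta_n\in\mathbb B$,*
$$\mathbb E[g_n\mid\mathcal F_{n-1}]=\nabla F(\theta_n),\qquad\|g_n\|\le H,\qquad\sum_{t\le n}\|P_t^{-1/2}(P_t-P_{t-1})\|^2\le\Omega .$$
*For $q\ge1$, set*
$$\mathcal A=\sum_{t\le T}\alpha_t,\qquad\mathcal E=\frac{4H^2}{(1-\beta_1)^2}\Big(\Lambda\sum_{t\le T}\alpha_t^2+2\Omega+q\alpha_1\Big).$$
*If $36\mathcal A(\Delta+\mathcal E)\le R^2$, then with probability at least $1-3e^{-q}$, for all $n\le T$ we have $\theta_{n+1}\in\mathbb B$ and*
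$$F(\theta_{n+1})+\tfrac12\sum_{t\le n}\|\nabla F(\theta_t)\|_{P_t}^2\le F(\theta_1)+\mathcal E,\tag{2}$$
$$\|\theta_{n+1}-\theta_1\|\le\sum_{t\le n}\|P_t\nabla F(\theta_t)\|+3\sqrt{\mathcal A\mathcal E}.\tag{3}$$

The proof is in Appendix A.

This theorem contains the rate of [1], whose analysis uses $P_t=\operatorname{diag}(t\hat v_t)^{-1/2}$. Under A1–A5, take $R=\infty$ and $\alpha_t=(c_Lt)^{-1/2}$. By A4, $P_t^{-1}P_{t-1}$ is bounded. By A5, each diagonal entry of $P_t$ has bounded total variation. Hence $\Omega=O(1)$, and (2) bounds the average squared gradient by $O((\log T+q)/\sqrt T)$. Integrating the tail gives the bound in expectation.

For networks, the local constants grow as follows.

**Lemma 5.2** (cf. [7]). *Assume N1 and N2, and let $\varrho\ge1$. On the convex set $\{\max_\ell\|\Theta^{(\ell)}\|\le\varrho\}$, all layer inputs and per-example gradients have norm at most $C\varrho^{L-1}$, and $\nabla F$ is $C\varrho^{2L-2}$-Lipschitz.*

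Given $R\ge1$, let $s$ bound the absolute values of all entries of all layer inputs on $\mathbb B$, and put $\kappa=1+s/\epsilon$. This is not an assumption, since Lemma 5.2 always permits $s=CR^{L-1}$.

**Theorem 5.3.** *For all $L,G$ and $\beta_1\in[0,1)$ there are $\gamma\in(0,1]$ and $C$ with the following property. Run Algorithm 1 on a problem in $\mathcal P(L,G)$, with any batch size. Let $1\le R\le T^{1/(4L)}$, and choose*
$$\eta_t=\frac{\gamma\epsilon R^2}{T},\qquad\beta_2\ge\beta_1^2,\qquad\kappa^2\Big(1-\beta_2+\frac{\log T}T\Big)\le\frac1{\sqrt T}.\tag{4}$$

*(a) With probability at least $1-3e^{-\sqrt T}$, all iterates satisfy $\|\theta_t-\theta_1\|\le R$ and $F(\theta_t)\le F(\theta_1)+1$, and*
$$\frac1T\sum_{t\le T}\|\nabla F(\theta_t)\|_{Q_t}^2\le\frac C{R^2},\qquad\frac1T\sum_{t\le T}\|\nabla F(\theta_t)\|^2\le\frac{C\kappa}{R^2}.\tag{5}$$

*(b) If $\epsilon\le T$ and $T\ge C\log^2(2d)$, both bounds in (5) also hold in expectation.*

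Lemma 5.2 and Theorem 5.3 are proved in Appendix B. Part (b) uses a property of activation scaling: on every sample path, AdaAct's weights grow at most polynomially.

Take $R=T^{1/(4L)}$. For any fixed $\epsilon$, the choice $\beta_2=1-1/T$ satisfies (4) for large $T$, because $\kappa^2=O(T^{1/2-1/(2L)})$. The normalized rate is therefore $T^{-1/(2L)}$ on the whole class. The Euclidean rate is the same whenever $\kappa=O(1)$, which covers three cases:

- The activation functions are bounded and $\epsilon$ is fixed.
- The damping satisfies $\epsilon\ge s$.
- The entries of $A_t$ are clipped at $c_U$, as suggested in [1]. The proof of (a) then applies with $s=\sqrt{c_U}$.

### 5.2 Optimality Analysis

A *stochastic first-order method* may be randomized and knows the architecture. At each query $\theta_t$, a fresh example is drawn. The method observes $x$, the activations, $f(\theta_t;x,y)$ and $\nabla f(\theta_t;x,y)$. It has no other access to $y$ or $J$. Its output counts as a query.

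**Theorem 5.4.** *For every $L\ge1$ there is $G_0(L)$ with the following property. Let $T\ge1$ and $\tau=512^{-1/L}T^{-1/(4L)}$. For every stochastic first-order method with $T$ queries, $\mathcal P(L,G_0)$ contains:*

*(a) a problem on which, with probability at least $1/2$, every query has $\|\nabla F(\theta_t)\|>\tau$;*

*(b) a problem whose loss involves only the output layer on which, with probability at least $1/2$, no query has both $\|\nabla F(\theta_t)\|\le\tau$ and $F(\theta_t)\le F(\theta_1)+1$.*

*Both problems have $d=O(\sqrt T\log(2T))$.*

The proof is in Appendix C. The loss condition in (b) excludes trivial stationary points obtained by setting layers to zero. AdaAct meets this condition by Theorem 5.3(a).

Let $\mathcal P_T$ be the set of problems in $\mathcal P(L,G)$ with $d\le\exp(T^{1/4})$. We combine Theorem 5.4(a) with Theorem 5.3(b), using batch size one, $\epsilon=\sqrt T$ and $\beta_2=1-1/T$.

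**Corollary 5.5.** *For $G\ge G_0(L)$,*
$$\inf_{\text{methods}}\ \sup_{\mathcal P_T}\ \min_{t\le T}\mathbb E\|\nabla F(\theta_t)\|^2=\Theta\big(T^{-1/(2L)}\big),$$
*and Algorithm 1 attains this order.*

### 5.3 Analysis of Unbounded Activations

We now fix the damping and use no clipping. A growing activation then slows down every weight that reads it. The next theorem shows when this prevents convergence.

**Theorem 5.6.** *Fix $\epsilon\in(0,1]$, a batch size, and $G$ larger than a constant depending on $L$. For Algorithm 1, define*
$$e_T(L)=\inf\ \sup_{\mathcal P_T}\ \min_{t\le T}\mathbb E\|\nabla F(\theta_t)\|,$$
*where the infimum is over $\beta_1,\beta_2\in[0,1)$ and nonincreasing schedules $\eta_t\in(0,1]$. As $T\to\infty$, with constants depending on $L,G,\epsilon$,*
$$e_T(2)=O(T^{-1/16}),\qquad e_T(3)=\Theta(1/\log T),\qquad e_T(L)=\Theta(1)\quad(L\ge4).$$

The proof is in Appendix D. The lower bounds use deep linear networks with a single training example and width polynomial in $T$. These runs are noiseless and satisfy A5, so the failure differs from the familiar noise-induced bias of Adam-type methods.

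## 6 Conclusions

AdaAct converges on deep networks under conditions that can be checked before training. With sufficient damping or clipping, it attains the optimal stochastic rate. Without either, uniform Euclidean convergence ends at depth three.

The upper bounds require smooth activations and horizon-dependent hyperparameters. The lower bounds use nonconvex losses and unbounded activations, and those in Theorems 5.4(a) and 5.6 use hidden-layer losses. Faster rates may hold on narrower classes, such as cross-entropy problems or losses that are uniformly smooth for each example. We do not address the stability bound of [1].

## Appendix A. Proof of Theorem 5.1

Write $\nabla_t=\nabla F(\theta_t)$, $\zeta_t=g_t-\nabla_t$ and $d_t=P_tm_t$, with $d_0=0$. Set
$$b=\frac{\beta_1}{1-\beta_1},\qquad\bar H=\frac{2H}{1-\beta_1},\qquad\omega_t=\|P_t^{-1/2}(P_t-P_{t-1})\|,\qquad S_n=\sum_{t\le n}\|\nabla_t\|_{P_t}^2 .$$
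The identity $m_t=g_t-b(m_t-m_{t-1})$ gives
$$d_t=P_t\nabla_t+P_{t-1}\zeta_t+r_t-b(d_t-d_{t-1}),\qquad r_t=(P_t-P_{t-1})(\zeta_t+bm_{t-1}).\tag{6}$$
Before the first exit from $\mathbb B$, we have $\|\nabla_t\|,\|m_t\|\le H$, and hence $\|P_t^{-1/2}r_t\|\le\omega_t\bar H$. Both martingales below are stopped at that exit.

**Concentration.** Given $\mathcal F_{t-1}$, the variable $X_t=-\langle\nabla_t,P_{t-1}\zeta_t\rangle$ is centered and lies in an interval of length $2H\|P_{t-1}\nabla_t\|$. Apply Hoeffding's lemma with parameter $1/(4\alpha_1H^2)$, followed by Ville's inequality. With probability at least $1-e^{-q}$, for all $n$ before the exit,
$$\sum_{t\le n}X_t\le\frac1{8\alpha_1}\sum_{t\le n}\|P_{t-1}\nabla_t\|^2+4\alpha_1H^2q\le\frac{S_n+H^2\Omega}4+4\alpha_1H^2q.\tag{7}$$
The second step uses $\|P_{t-1}\nabla_t\|^2\le2\alpha_1(\|\nabla_t\|_{P_t}^2+\omega_t^2H^2)$.

By [12, Theorem 3.5], a Euclidean martingale starting at zero, with increments bounded by constants $b_t$, reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum b_t^2))$. Thus, with probability at least $1-2e^{-q}$, for all $n$ before the exit,
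$$\Big\|\sum_{t\le n}P_{t-1}\zeta_t\Big\|\le2H\sqrt{2q\alpha_1\mathcal A}\le\sqrt{2\mathcal A\mathcal E}.\tag{8}$$

We work on both events and argue by induction. Suppose $\|\theta_t-\theta_1\|\le5R/6$ for $t\le n$. Since $\|d_n\|\le\alpha_1H\le\sqrt{\mathcal A\mathcal E}\le R/6$, we have $\theta_{n+1}\in\mathbb B$.

**Bound on the loss.** Smoothness, summation by parts and Young's inequality give, respectively,
$$F(\theta_{n+1})-F(\theta_1)\le-\sum_{t\le n}\langle\nabla_t,d_t\rangle+\frac{\Lambda H^2}2\sum_{t\le n}\alpha_t^2,$$
$$\sum_{t\le n}\langle\nabla_t,d_t-d_{t-1}\rangle=\langle\nabla_n,d_n\rangle+\sum_{t<n}\langle\nabla_t-\nabla_{t+1},d_t\rangle\le\alpha_1H^2+\Lambda H^2\sum_{t\le n}\alpha_t^2,$$
$$\sum_{t\le n}|\langle\nabla_t,r_t\rangle|\le S_n/4+\bar H^2\Omega .$$
Substitute (6) in the first inequality, and apply the other two together with (7). Since $(4+b)H^2\le\bar H^2$, this yields (2). In particular, $S_n\le2(\Delta+\mathcal E)$.

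**Bound on the displacement.** Sum (6) over $t\le n$. We have
$$\sum_{t\le n}\|r_t\|\le\bar H\sqrt{\mathcal A\Omega}\le\sqrt{\mathcal A\mathcal E/2},\qquad b\|d_n\|\le\tfrac12\sqrt{\mathcal A\mathcal E}.$$
Together with (8), these prove (3). Finally, $\sum_{t\le n}\|P_t\nabla_t\|\le\sqrt{\mathcal AS_n}$, so
$$\|\theta_{n+1}-\theta_1\|\le5\sqrt{\mathcal A(\Delta+\mathcal E)}\le5R/6.$$
This closes the induction. ∎

## Appendix B. Proofs of Lemma 5.2 and Theorem 5.3

**Proof of Lemma 5.2.** Induction gives $\|\tilde a^{(\ell)}\|\le C\varrho^\ell$. Let dots denote derivatives along a unit direction in parameter space. Using $\|v\odot v\|\le\|v\|^2$, we obtain
$$\|\dot z^{(\ell)}\|\le\|\tilde a^{(\ell-1)}\|+G\varrho\|\dot z^{(\ell-1)}\|,$$
$$\|\ddot z^{(\ell)}\|\le2G\|\dot z^{(\ell-1)}\|+G\varrho\big(\|\dot z^{(\ell-1)}\|^2+\|\ddot z^{(\ell-1)}\|\big),$$
where the derivatives at level zero vanish. Hence the Jacobian $DZ$ has norm at most $C\varrho^{L-1}$. By polarization, it is $C\varrho^{2L-2}$-Lipschitz. The claims follow from N2 and the formulas $\nabla f=DZ^\top\nabla J$ and $\nabla F=\mathbb E_x[DZ^\top\nabla\bar J]$. ∎

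**Proof of Theorem 5.3(a).** We apply Theorem 5.1 with
$$\alpha_t=\alpha=\frac{\gamma R^2}{(1-\beta_1)T},\qquad H=CR^{L-1},\qquad\Lambda=CR^{2L-2},\qquad q=\sqrt T .$$
To bound $\Omega$, note that for $t\ge2$,
$$\widehat V_t=(1-b_t)\widehat V_{t-1}+b_tA_t,\qquad b_t=\frac{1-\beta_2}{1-\beta_2^t}\le1-\beta_2+\frac1t .$$
The inequality follows from $\beta_2^t\le1/(1+t(1-\beta_2))$. While the iterates remain in $\mathbb B$, we therefore have, entrywise,
$$|\sqrt{\hat v_t}-\sqrt{\hat v_{t-1}}|\le s\sqrt{b_t},\qquad|Q_t-Q_{t-1}|\le\kappa\sqrt{b_t}\,Q_t .$$
The factors $k_t=(1-\beta_1^t)^{-1}$ are nonincreasing and lie in $[1,C]$. Thus $\omega_1^2\le\alpha$, and for $t\ge2$,
$$\omega_t^2\le C\alpha\big((k_{t-1}-k_t)^2+\kappa^2b_t\big).$$
By (4), we may take $\Omega=C\alpha\sqrt T$. With constants independent of $\gamma$, this gives
$$\mathcal A\le C\gamma R^2,\qquad\mathcal E\le C\Big(\frac{\gamma^2R^{4L}}T+\frac{\gamma R^{2L}}{\sqrt T}\Big)\le\frac{C\gamma R^{2L}}{\sqrt T}.\tag{9}$$
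Fix $\gamma$ small enough that $\mathcal E\le1$ and $36\mathcal A(G+1)\le R^2$. Theorem 5.1 gives the bounds on the iterates and the loss, and $S_T\le2(G+1)$. Since $P_t\succeq\gamma R^2Q_t/T$ and $Q_t\succeq I/\kappa$, (5) follows. ∎

**Proof of Theorem 5.3(b).** Fix any sample path. Let $D_\ell$ be the largest norm of the backpropagated derivative with respect to $z^{(\ell)}$, over all examples used in the run. Let $\varrho_\ell=\max_{t\le T}\|\Theta_t^{(\ell)}\|$.

By Cauchy–Schwarz, column $j$ of $g_t^{(\ell)}$ has norm at most $D_\ell\sqrt{(A_t)_{jj}}$. Since $\beta_1^2\le\beta_2$, column $j$ of $\widehat M_t$ has norm at most
$$D_\ell\sum_{i\le t}\beta_1^{t-i}\sqrt{(A_i)_{jj}}\le D_\ell\Big(t\sum_{i\le t}\beta_2^{t-i}(A_i)_{jj}\Big)^{1/2}\le tD_\ell\sqrt{(\widehat V_t)_{jj}}.$$
The size of the activation therefore cancels in the update. As $\eta_t\le T$,
$$D_L\le G,\qquad\varrho_\ell\le G+T^3\sqrt d\,D_\ell,\qquad D_{\ell-1}\le G+G\varrho_\ell D_\ell .$$
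Downward induction on $\ell$ and Lemma 5.2 give $\|\nabla F(\theta_t)\|\le(2dT)^C$ on every path. For $T\ge C\log^2(2d)$, the exceptional event in (a) thus contributes at most $1/T$ to each of the first two moments of $\|\nabla F(\theta_t)\|$. Since $Q_t\preceq I$, both bounds follow. ∎

## Appendix C. Proof of Theorem 5.4

We first construct a hard loss with bounded stochastic gradients. We then make the network amplify its gradient.

**Lemma C.1.** *For $0<\lambda\le1/8$, there is a finite family of random $C^1$ functions $\hat h(\cdot;S)$, with means $h$, in dimension $O(\lambda^{-2}\log(1/\lambda))$. With an absolute constant $C$, they satisfy:*

1. *$\hat h$ and $\nabla h$ are $C$-Lipschitz, and $h(0)-\inf h\le2$.*
2. *$\|\nabla h(z)\|\ge1$ whenever $\|z\|\ge192$.*
3. *Suppose a randomized method makes at most $\lambda^{-4}/256$ queries to $(\hat h,\nabla\hat h)$, each with a fresh $S$. For some member of the family, with probability at least $1/2$, all queries satisfy $\|\nabla h\|\ge\lambda/32$.*

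*Proof.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, and has $\chi'\le5$. Since $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2\le C\chi$. Set
$$K=\lfloor\lambda^{-2}\rfloor,\qquad N=\lfloor\lambda^{-2}/64\rfloor,\qquad m=\lceil128\log(2K^2N)\rceil .$$
The family is indexed by $u_1,\dots,u_K\in\{\pm m^{-1/2}\}^m$. The sample $S=(S_1,\dots,S_K)$ consists of independent signs with $\mathbb ES_k=\lambda\sqrt m\,u_k$. Thus $\hat u_k=S_k/(\lambda\sqrt m)$ has mean $u_k$ and norm $1/\lambda$.

For $\xi=(\xi_1,\dots,\xi_K)\in(\mathbb R^m)^K$, define
$$\pi_k=\frac{\xi_k}{\sqrt{1+\|\xi_k\|^2}},\qquad t_k=\langle u_k,\pi_k\rangle,\qquad\chi_k=\chi(t_k),\qquad\Gamma_k=1-\chi\Big(\sum_{i\ge k}\chi_i\Big),$$
with $\chi_0=1$. Put
$$\Phi=-\sum_{k=1}^K\chi_{k-1}(1+t_k),\qquad\hat\Phi=\Phi-\sum_{k=1}^K\chi_{k-1}\Gamma_k\langle\hat u_k-u_k,\pi_k\rangle .$$
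Let $r(z)=\|z\|^2/32$ for $\|z\|\le192$, continued with gradient $12z/\|z\|$ outside this ball. Define
$$\hat h(z;S)=\lambda^2\hat\Phi(z/\lambda)+r(z),\qquad h(z)=\lambda^2\Phi(z/\lambda)+r(z).$$

**Regularity.** We have $-2K\le\Phi\le0$ and $-\partial\Phi/\partial t_k\in[0,11]$. The Hessian of $\Phi$ in the variables $t_k$ is tridiagonal with bounded entries. Each $t_k$ depends on one block, is $1$-Lipschitz and has a bounded Hessian. Hence $\|\nabla^2\Phi\|\le C$ and $\lambda\|\nabla\Phi\|\le11$. This proves item 2 and the claims about $h$ in item 1.

Next consider $\hat\Phi-\Phi$. If $\sum_{i\ge k}\chi_i\ge1/2$, then $\Gamma_k$ and its gradient vanish. The remaining indices, if any, form a range $k\ge k_0$ with
$$\sum_{i\ge k_0-1}\chi_i\le3/2,\qquad\text{and hence}\qquad\sum_{i\ge k_0-1}\|\nabla\chi_i\|^2\le C.$$
The vectors $\nabla\chi_i$ lie in different blocks, so $\|\nabla\Gamma_k\|\le C$. The factor $\langle\hat u_k-u_k,\pi_k\rangle$ and its gradient are bounded by $2/\lambda$. Each of the three sums produced by the product rule therefore has norm at most $C/\lambda$. Thus $\hat h$ is $C$-Lipschitz.

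**Large gradients.** Suppose $t_K<1/2$ at $\xi=z/\lambda$. We claim that $\|\nabla h(z)\|\ge\lambda/32$. By item 2, we may assume $\|z\|<192$.

Let $k$ be the first index with $t_k<1/2$, and put $\nu=\sqrt{1+\|\xi_k\|^2}$. Block $k$ of $\nabla h/\lambda$ is
$$p=-\frac b\nu(u_k-t_k\pi_k)+\frac{\xi_k}{16}\qquad\text{for some }b\in[1,11].$$
If $\nu\ge4$, then $\|\xi_k\|^2\ge15$ and
$$\langle p,\xi_k\rangle=-bt_k/\nu^2+\|\xi_k\|^2/16\ge\|\xi_k\|^2/32.$$
If $\nu<4$, then
$$\langle p,u_k\rangle=-b(1-t_k^2)/\nu+t_k\nu/16.$$
This is at most $-1/16$ when $|t_k|\le1/2$, and at most $-1/32$ when $t_k<-1/2$. In every case $\|p\|\ge1/32$.

**Slow progress.** Draw the $u_k$ independently and uniformly. Since $KN\ge\lambda^{-4}/256$, we can divide the queries into at most $K$ stages of length $N$.

Consider an auxiliary run in which the answers during stage $k$ are computed with $\chi_i$ replaced by zero for all $i\ge k$. The terms of $\hat\Phi$ after the $k$-th then vanish, and the $k$-th is $-\chi_{k-1}(1+\langle\hat u_k,\pi_k\rangle)$. These answers depend only on $u_1,\dots,u_{k-1}$ and the sample blocks $S_1,\dots,S_k$.

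Fix a query in stage $k$ and an index $i\ge k$. Define a reference law by replacing the $N$ copies of $S_k$ drawn in that stage by uniform signs. Under this law, the query is independent of $u_i$. Hoeffding's inequality then bounds the probability of $t_i\ge1/4$ by $e^{-m/32}$.

The density of the original law with respect to the reference law has second moment $(1+\lambda^2)^{mN}\le e^{m/64}$. By Cauchy–Schwarz, the original probability of $t_i\ge1/4$ is at most $e^{-m/128}$.

There are at most $K^2N$ such events. With probability at least $1/2$, none occurs. In that case the auxiliary and true functions agree near every query, so the two runs coincide, and every query has $t_K<1/4$. Averaging over $(u_k)$ gives a fixed member satisfying item 3. ∎

**Amplification.** Take $\lambda=T^{-1/4}/8$, so that $\lambda/32=2\tau^L$ and $T\le\lambda^{-4}/256$. The label is $S$, and no layer has a bias. For $L=1$, take $x=1$ and $J=\hat h$. Then $F=h$, and both parts follow.

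For $L\ge2$, set $n=L-1$ and $C_1=1000\cdot6^n$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(v)=-C_1\tau\max(v,1)^{1/n-1}\big(1-\chi(\tau^nv/4)\big).$$
The last factor is one for $v\le\tau^{-n}$ and zero for $v\ge2\tau^{-n}$. Thus $\psi$ is nonincreasing, $\psi'$ is bounded and Lipschitz uniformly in $\tau$, and $\psi(0)-\inf\psi\le C_1(1+2n)$.

Both networks below have scalar hidden layers with weights $w_1,\dots,w_n$. Let $a$ be the last hidden activation at $x=1$, and let $W$ be a vector of output weights. One network query can be simulated with one query to $\hat h$ at $z=Wa$. By Lemma C.1, it suffices to show that each point to be excluded has $\|\nabla h(z)\|<2\tau^L$.

We have $\nabla_WF=a\nabla h(z)$. If $a\ge1$ and $\|\nabla F\|\le\tau$, item 2 gives $\|z\|<192$, and therefore
$$\|\nabla h(z)\|\le\tau/a,\qquad|\langle\nabla h(z),W\rangle|\le192\tau/a^2 .\tag{10}$$

**Part (a).** Take $x=1$, $\theta_1=0$ and $\phi(v)=1+\log(1+e^v)$. Then
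$$\max(v,1)\le\phi(v)\le3\max(v,1),\qquad0<\phi'<1.$$
Write $a_0=1$, $z_\ell=w_\ell a_{\ell-1}$ and $a_\ell=\phi(z_\ell)$. The loss
$$J=\sum_{\ell\le n}\psi(z_\ell)+\hat h(z;S)$$
defines a problem in $\mathcal P(L,G_0)$ for a suitable $G_0(L)$.

Suppose that $\|\nabla F\|\le\tau$ and $z_n\le\tau^{-n}$. Let $\delta_\ell$ be the backpropagated derivative of $F$ with respect to $z_\ell$, so that $\partial F/\partial w_\ell=a_{\ell-1}\delta_\ell$. By (10),
$$\delta_n\le-\tfrac12C_1\tau\max(z_n,1)^{1/n-1},\qquad\delta_\ell=\psi'(z_\ell)+\phi'(z_\ell)w_{\ell+1}\delta_{\ell+1}\quad(\ell<n).$$
Since $|\delta_n|\le\tau$, we must have $z_n>1$, and hence $w_n>0$. If $w_{\ell+1}>0$ and $\delta_{\ell+1}<0$, then $\delta_\ell<\psi'(z_\ell)\le0$, and $|\delta_\ell|\le\tau$ forces $z_\ell>1$. By downward induction, $z_\ell>1$, $w_\ell>0$ and $\delta_\ell<0$ for all $\ell$.

For $v\ge1$, we have $v\phi'(v)/\phi(v)\ge1/6$. Consequently, for every $\ell$,
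$$w_\ell\,|\partial F/\partial w_\ell|=z_\ell|\delta_\ell|\ge6^{-n}z_n|\delta_n|\ge500\,\tau z_n^{1/n}.$$
Since $a_\ell\ge z_\ell$, we have $\prod_\ell w_\ell\le z_n$, so some $w_\ell$ is at most $z_n^{1/n}$. Its partial derivative has size at least $500\tau$, a contradiction.

Therefore $\|\nabla F\|\le\tau$ implies $a>\tau^{-n}$, and (10) gives $\|\nabla h(z)\|<\tau^L$.

**Part (b).** Let $x$ be uniform on $\{0,1\}$. Use identity activations, except for softplus in the last hidden layer. At $x=1$, we have $a=\log(1+e^p)$ with $p=w_1\cdots w_n$. Add an output coordinate $v$ with weight $w_L$.

Put $C_2=C_1(1+2n)+4$, and use the output loss
$$J=\begin{cases}2C_2\,\chi(|v/\log2-1|),&x=0,\\2\big[C_2\,\chi(4-v)+\psi(v)+\hat h(z;S)\big],&x=1.\end{cases}$$
Writing $v=w_La$ from now on, we get
$$F=C_2\chi(|w_L-1|)+C_2\chi(4-v)+\psi(v)+h(Wa).$$
Initialize $w_1=4$, $w_2=\dots=w_L=1$ and $W=0$. The first two terms vanish there, and N1–N3 hold for a suitable $G_0(L)$.

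Suppose that $F(\theta)\le F(\theta_1)+1$ and $\|\nabla F(\theta)\|\le\tau$. The choice of $C_2$ forces $w_L\in(1/2,3/2)$ and $v>3$. Hence $a>2v/3>2$, $a^2>v$, and $p\ge a-\log2\ge v/3$.

If $v\le\tau^{-n}$, then (10) gives
$$\partial F/\partial a\le-\tfrac14C_1\tau v^{1/n-1}.$$
Some $\ell\le n$ has $|w_\ell|\le p^{1/n}$, and for this index
$$|\partial a/\partial w_\ell|\ge\tfrac12p^{1-1/n}\ge v^{1-1/n}/6.$$
Thus $\|\nabla F\|\ge C_1\tau/24>\tau$, a contradiction. We conclude that $a>\frac23\tau^{-n}$, and (10) gives $\|\nabla h(z)\|<2\tau^L$. ∎

## Appendix D. Proof of Theorem 5.6

Constants in this appendix may depend on $\epsilon$. Those in the lower bounds do not depend on $\beta_1$, $\beta_2$ or the schedule. For the upper bounds, fix $\beta_1$ and take $\beta_2=1-1/T$. The hypotheses of Theorem 5.3 then hold on $\mathcal P_T$ for large $T$.

**Upper bound for $L=2$.** Take $R=T^{1/8}$. Then $\kappa\le CR$, so Theorem 5.3(b) gives $\min_t\mathbb E\|\nabla_t\|^2\le CT^{-1/8}$. Jensen's inequality gives the claim.

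**Upper bound for $L=3$.** Take $R=T^{1/16}$, and work on the event of Theorem 5.1 used in Appendix B. By (9), $\mathcal A\mathcal E\le C$. Set
$$p_t=\|P_t\nabla_t\|,\qquad\rho_t=1+\sum_{i\le t}p_i.$$
By (3), $\|\theta_i-\theta_1\|\le C\rho_t$ for all $i\le t$. Lemma 5.2 then gives $\sqrt{\hat v_t}\le C\rho_t^2$ entrywise. Since $S_T\le C$,
$$\sum_{t\le T}\frac{\alpha\|\nabla_t\|^2}{\rho_t^2}\le C,\qquad\sum_{t\le T}p_t^2\le C\alpha .$$
Hardy's inequality, $\sum_t(t^{-1}\sum_{i\le t}p_i)^2\le4\sum_tp_t^2$, yields
$$\sum_{t\le T}\frac{\alpha\rho_t^2}{(1+\alpha t)^2}\le2+\frac8\alpha\sum_{t\le T}p_t^2\le C.$$
By Cauchy–Schwarz,
$$\sum_{t\le T}\frac{\alpha}{1+\alpha t}\|\nabla_t\|\le C .$$
The weights are deterministic. Their sum is at least $c\log T$, because $\alpha T\asymp T^{1/8}$. By Appendix B, the exceptional event contributes at most $1/T$ to each $\mathbb E\|\nabla_t\|$. Hence $\min_t\mathbb E\|\nabla_t\|\le C/\log T$.

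For $L\ge4$, the upper bound is simply $\|\nabla F(\theta_1)\|\le C$.

**The network for the lower bounds.** Let $n=L-1\ge2$, $U=1+T/\epsilon$ and $m=\lceil U^{2n}\rceil$. Use identity activations and no biases. The input and the first $n-1$ hidden layers have width $m$. The last hidden layer and the output have width one. The only input is $e=m^{-1/2}(1,\dots,1)^\top$.

Consider weights of the form
$$\Theta^{(\ell)}=w_\ell ee^\top\quad(\ell<n),\qquad\Theta^{(n)}=w_ne^\top,\qquad\Theta^{(L)}=W,$$
initialized at $w_\ell=1$ and $W=0$. The last hidden activation is $a=\prod_\ell w_\ell$, and the output is $z=Wa$.

With $\chi$ as in Appendix C, define for $a>0$
$$\mu(a)=\begin{cases}a^{-1/6},&n\ge3,\\ \big(1-\chi(a/(4U^2))\big)/\log(U^2),&n=2.\end{cases}$$
Let $\Psi'(a)=-\chi(a)\mu(a)/a$. For a number $\delta\in(0,1]$ chosen below, set
$$J=\Psi(a)-\chi(a)\arctan(\delta z/a).$$
Expressions multiplied by $\chi(a)$ are understood to be zero for $a\le1/4$.

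The function $\arctan(\delta z/a)$ has uniformly bounded first and second derivatives on $a\ge1/4$. Also, $\Psi$ has uniformly bounded oscillation and first two derivatives. Hence this problem lies in $\mathcal P_T$ for large $G$ and $T$. Wherever $a>1/2$,
$$F=\Psi(a)-\arctan(\delta W).$$

**Growth of the activation.** Suppose all $w_\ell\ge1$. The negative gradient in layer $\ell\le n$ is $\mu(a)/w_\ell$ times $ee^\top$, or times $e^\top$ when $\ell=n$. All inputs to that layer are equal, so its preconditioner is a scalar. AdaAct therefore preserves the form of the weights and never decreases any $w_\ell$. These dynamics do not depend on $\delta$.

Since $\mu(a)/w_\ell\le1$, each step increases $w_\ell$ by at most $1/\epsilon$. Thus $w_\ell\le U$ throughout the run. By the choice of $m$, all inputs to layers $1,\dots,n$ have entries at most one, so the denominators in their updates are at most two.

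The quantity $\mu(a)/w_\ell$ is nonincreasing along the run, so its bias-corrected momentum average is at least its current value. Therefore
$$w_{\ell,t+1}^2\ge w_{\ell,t}^2+\eta_t\mu(a_t).$$
With $\sigma_t=\sum_{i<t}\eta_i$, this implies $a_t^{2/n}\ge1+\sigma_t\mu(a_t)$, and hence
$$a_t\ge\begin{cases}(1+\sigma_t)^{6/5},&n\ge3,\\(1+\sigma_t)/\log(U^2),&n=2.\end{cases}\tag{11}$$

**Freezing of the last layer.** In the last layer, $\widehat V_t$ is an average of $a_1^2,\dots,a_t^2$ with nondecreasing weights. Since $a_t$ is nondecreasing, $\widehat V_t\ge a_{\lceil t/2\rceil}^2/2$. Since $\eta_t\le1$ is nonincreasing,
$$1+\sigma_{\lceil t/2\rceil}\ge\max(1,\sigma_{t+1}/2)\ge(1+\sigma_{t+1})/3.$$
Using (11) and comparing sums with integrals, we find
$$\Sigma:=\sum_{t\le T}\frac{\eta_t}{\sqrt{\widehat V_t}}\le\begin{cases}C,&n\ge3,\\C\log^2T,&n=2.\end{cases}$$

Choose $\delta=\min(1,\Sigma^{-1/2})$. Since $|\partial F/\partial W|\le\delta$, we have $|W_t|\le\delta\Sigma\le1/\delta$. For every $t\le T$, it follows that
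$$\|\nabla F(\theta_t)\|\ge\frac{\delta}{1+\delta^2W_t^2}\ge\frac\delta2 .$$
This is at least $c/\log T$ for $L=3$, and at least $c$ for $L\ge4$. ∎
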